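# Exact Internal Tree Search in Softmax Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

A Transformer that searches a tree of continuous thoughts must repeatedly copy a real vector out of its own history. Softmax attention gives every token positive weight, and the known controller for this task, due to Fukushima and Suzuki, copies only approximately and has no closed-loop guarantee. We remove the error entirely. A three-layer softmax Transformer executes reward-ordered depth-first search (DFS) on implicit trees with zero error, using the same tokens and the same order of attention-score norm. It runs in closed loop without external rounding, for every proposal front end. The construction uses Kraft's equality to make a softmax denominator equal to 2 at every prefix length. For explicit trees, we show that two attention heads in total suffice, while one attention layer requires size polynomial in the number $S$ of nodes, even at infinite precision. Finally, we remove the factor $S$ from the known rollout bound for empirical risk minimization, show that the new rate is nearly sharp, and extend it to implicit trees.

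## 1. Introduction

Language models solve some problems more reliably when they try several continuations and abandon those that fail. An outer program can manage this exploration (Yao et al., 2023), or the model can write it into its own output (Gandhi et al., 2024). The intermediate thoughts may also be real vectors that are fed back as inputs (Hao et al., 2024).

Fukushima & Suzuki (2026), henceforth FS, give a formal model of search performed inside a softmax Transformer. For a tree listed in the prompt, they construct an exact DFS controller. Their most general setting is an *implicit* tree, in which a fixed front end generates the children of a node from that node's continuous thought. There, their Theorem 3.3 gives only an approximation, because attention mixes the desired thought with all the others. The front end need not be continuous, so an arbitrarily small error can change the whole subtree generated next. Their rollout theorem accordingly omits implicit trees. For explicit trees, their rollout bound needs more than $S$ training trajectories to be informative, and $S$ is typically exponential in the depth.

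Can softmax attention at finite temperature execute search over continuous thoughts exactly? And can correct execution be learned from a number of trajectories that is polynomial in the depth?

We answer both questions affirmatively. Our controller does not try to make the unwanted attention mass small. It sets the unwanted values to zero and makes their total attention mass exactly one half. This must hold at every prefix length, although the model has no positional encodings, padding, or access to the length. We obtain it from the node embeddings, which form a prefix code whose codeword lengths attention can compute.

As in FS, attention is unmasked and arithmetic is over the reals. The learning results concern empirical risk minimizers (ERMs) and do not address how to find them.

### 1.1. Contributions

**Exact search over implicit trees.** Our main result, Theorem 3.3, gives zero approximation error for implicit-tree DFS. The token dimension and the order of the score norm are those of FS. The cost is a third attention layer, $d+5$ heads for $d$-dimensional embeddings, and deeper feed-forward networks (FFNs), still of constant depth, with polynomially larger norms. Closed-loop execution without rounding follows.

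**The minimal number of heads for explicit trees.** FS use four active heads in two layers. We use one head in each layer, with the rest of their budget unchanged (Theorem 3.1). A controller of polylogarithmic size cannot use fewer (Theorem 3.2).

**Rollout bounds without the trajectory length.** With $N$ training trajectories, FS bound the failure probability of ERM on explicit trees by $\widetilde O(Sd^2/N)$. We obtain $\widetilde O(d^2/N)$ for the same estimator, an $\Omega(d^2/N)$ lower bound for worst-case ERM, and a bound for implicit trees (Section 5). Since $d=O(\log S)$ suffices, the dependence on $S$ improves exponentially.

### 1.2. Related work

**Transformers that execute DFS.** We take the problems and the controller class from FS, as well as the idea of detecting visited nodes in one layer and selecting in the next. De Luca & Fountoulakis (2024) simulate DFS with looped Transformers. Dutta et al. (2026) give a two-layer, two-head hard-attention decoder for DFS on graphs. Ma & Sojoudi (2026) give a two-layer construction with two linear-attention heads in the second layer, and analyze its training. The last two works use embedding dimension linear in the number of vertices. Ours is logarithmic, but relies on unmasked attention. Kim et al. (2026) and T. Yang et al. (2026) study trees revealed through interaction. To our knowledge, no earlier construction moves continuous thoughts exactly through softmax attention during search.

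**Exact computation with soft attention.** A low temperature makes softmax approximate hard attention, after which discrete values can be rounded (A. Yang et al., 2024). In floating-point arithmetic, underflow can make selection exact (Zhou & Lu, 2026). Alcalde et al. (2025) interpolate finitely many sequences exactly. We need one controller that is exact on a continuum of inputs of varying length. The identity we use is classical (Kraft, 1949); our contribution is to use it as a softmax normalizer that the network computes itself. We also use an anchor token as the default answer of a lookup, a standard device (see Y. Li et al., 2026).

**One-layer lower bounds.** Ma & Sojoudi (2026) prove a finite-precision lower bound for DFS when the endpoints of an edge occupy separate tokens. Ours holds when each edge is one token, at infinite precision, and already on stars. It follows the method of Kozachinskiy (2024), who treats partial attention sums as the parameters of a class of bounded VC dimension. The counting is that of Bartlett et al. (2019).

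**Learning from full traces.** Mild or no dependence on the horizon is known for log-loss behavior cloning (Foster et al., 2024) and for discrete chain-of-thought learning (Joshi et al., 2025; Hanneke et al., 2026; Z. Li, 2026), including hard-attention Transformers (C. Yang et al., 2026). Covering numbers of norm-bounded Transformers also depend weakly or not at all on the length (Edelman et al., 2022; Trauger & Tewari, 2023). Section 4 combines these ideas for the squared-loss estimator of FS, and we claim no new technique there.

## 2. Problem Formulation and Model Interface

We recall Problems II and III of FS and keep their numbering. Their Problem I, greedy descent, is already solved exactly by one head.

### 2.1. Trees, rewards, and embeddings

An instance $\mathcal T$ is a rooted tree with at most $S$ nodes. The parent of the root is a dummy symbol $0$. Rewards satisfy $|r(v)|\le R$, and the rewards of siblings differ by at least $\Delta>0$.

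Each node, and each of the symbols $0$ and $\mathrm{eos}$, has an embedding $a_q\in\{\pm d^{-1/2}\}^d$, with $|\langle a_q,a_{q'}\rangle|\le 1/2$ for $q\ne q'$. This forces $d\ge3$ and is achievable with $d=O(\log S)$. The vectors $a_0$ and $a_{\rm eos}$ are the same in all instances. For $q\neq q'$,

$$\|a_q-a_{q'}\|_2\ge1,\qquad d^{-1/2}\|a_q-a_{q'}\|_1=1-\langle a_q,a_{q'}\rangle\ge \tfrac12. \tag{1}$$

*Reward-ordered DFS* starts at the root. It moves to the unvisited child of highest reward if there is one, and otherwise to the parent. It stops when it is at the root and no unvisited child remains.

### 2.2. Search-token interfaces

The teacher produces tokens $o_0,\dots,o_L\in\mathbb R^p$. The prefix $E_k$ consists of a memory followed by $o_0,\dots,o_k$, and its target is $o_{k+1}$.

**Problem II: explicit trees.** Tokens have the layout $(P,V,U,r,\chi_{\rm mem},\chi_{\rm st};h)$, with $P,V,U\in\mathbb R^d$ and $p=4d+6$. The memory contains the column $(a_{{\rm par}(v)},a_v,0,r(v),1,0;0)$ for every node $v$. Whenever DFS is at $u$, the teacher emits the state token $(a_{{\rm par}(u)},0,a_u,0,0,1;0)$.

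**Problem III: implicit trees.** The memory is empty. Each node $u$ has at most $C$ children and a thought $z_u\in\mathbb R^d$ with $\|z_u\|_2\le Z$. Let $e_1,\dots,e_{C+1}$ be the standard basis of $\mathbb R^{C+1}$. A fixed front end returns $g_{\rm pre}(z_u,a_u,e_j)=(z_v,a_v,r(v))$ if $u$ has a $j$-th child $v$. At the first index beyond the last child it returns $(0,a_{\rm eos},0)$.

Tokens have the layout $(z,z_{\rm src},P,U,V,r,\phi,b,\iota;h)$, with $h\in\mathbb R^{7d+5}$ and $p=12d+C+9$. There are two forms:

$$\begin{aligned}
\text{selected record of }u:&\quad (z_u,z_u,a_{{\rm par}(u)},a_u,0,0,e_1,b,1;0),\\
\text{candidate record of the $j$-th child $v$ of }u:&\quad (z_v,z_u,a_{{\rm par}(u)},a_u,a_v,r(v),e_{j+1},0,1;0).
\end{aligned}$$

A selected record is *fresh* if $b=0$ and a *return* if $b=1$. On first entering $u$, the teacher emits the fresh record of $u$, followed by the candidate records of all its children in order. On backtracking to $u$, it emits the return record of $u$.

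Before the controller acts, a fixed columnwise map writes the proposal $(G_z,G_v,G_r)=g_{\rm pre}(z_{\rm src},U,\phi)$ into $h$.

In both problems a prefix has at most $3S$ columns. We put $M:=1+R+\Delta+Z$, with the convention $Z=C=0$ in Problem II.

### 2.3. Controller classes and risks

An attention layer with $J$ heads is the map

$$X\mapsto X+\sum_{i=1}^J V_iX\,{\rm softmax}(X^\top B_iX),\qquad \|V_i\|_{\rm op}\le\Lambda_V,\quad \|B_i\|_{\rm op}\le\Lambda_B,$$

with columnwise softmax. Thus a query column $x$ gives a source column $y$ the score $y^\top B_ix$.

An FFN $\psi:\mathbb R^p\to\mathbb R^p$ consists of $L_{\rm ffn}$ affine maps separated by the ReLU $\sigma$, with hidden width at most $W_{\rm ffn}$. Its operator norms and bias entries are bounded by $\Lambda_{\rm ffn}$, and $\|\psi(x)\|_2\le c_{\rm ffn}\|x\|_2$ for all $x$.

For a budget $\mathbf\Lambda=(K,J,L_{\rm ffn},W_{\rm ffn},\Lambda_V,\Lambda_B,\Lambda_{\rm ffn},c_{\rm ffn})$ and a problem $j$, the class $\mathcal F_j(\mathbf\Lambda)$ consists of columnwise FFNs $\psi_0,\dots,\psi_K$ alternating with $K$ attention layers. The prediction is the last output column. Define

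$$\ell(F,\mathcal T):=\frac12\sum_{k<L}\|F(E_k)_{:,-1}-o_{k+1}\|_2^2,\qquad {\rm err}(F,\mathcal T):=\max_{k<L}\|F(E_k)_{:,-1}-o_{k+1}\|_2 .$$

The risk $\mathcal R_j(F)$ is the expectation of $\ell$, and $\widehat{\mathcal R}_{j,N}(F)$ is its average over $N$ i.i.d. instances. The approximation error is $\mathcal E_{{\rm app},j}:=\inf_F\mathcal R_j(F)$. We call $F$ *exact* if ${\rm err}(F,\mathcal T)=0$ for every instance. In budgets, $\gtrsim$ hides a sufficiently large absolute constant.

## 3. Approximation Analysis: Exact Constructions

The proofs for this section are in Appendix B.

For Problem II, a forward move and a backtracking move both copy a pair (parent, node) from an earlier column. One score can rank the unvisited children above the parent and the parent above everything else. Separate heads for backtracking and routing are then unnecessary.

**Theorem 3.1 (Two heads for Problem II).** *Let $K=2$, $J\ge1$, $L_{\rm ffn}=2$, $W_{\rm ffn}\gtrsim d$, $\Lambda_V\ge1$, $\Lambda_B\gtrsim\max\{1,\Delta^{-1}\}\log(2S)$, $\Lambda_{\rm ffn}\gtrsim\sqrt M$, and $c_{\rm ffn}\gtrsim M$. Then $\mathcal F_{\rm II}(\mathbf\Lambda)$ contains an exact controller.*

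A controller with one head in total has one attention layer. Such a layer extracts the same summary of the memory at every visit to a node, so this summary has to encode the whole order of the children.

**Theorem 3.2 (Lower bound for one layer).** *Let $2n+1\le S$ and $(2n-1)\Delta\le2R$, and fix a star with $2n$ leaves together with its embeddings. Consider a Problem II controller made of an arbitrary columnwise map into $\mathbb R^{p'}$, one attention layer with $J$ heads, and a ReLU FFN, all with unrestricted real weights. Suppose that, for all admissible rewards and at every step, the predicted $U$-block is strictly closer to the correct node than to any other. Then*

$$J\,(p'+1)\,L_{\rm ffn}\log_2(6nW_{\rm ffn})\ge n .$$

For $R\ge S\Delta/2$, a one-layer controller therefore needs $S^{\Omega(1)}$ parameters, and $\Omega(S/\log S)$ if its FFN has bounded depth. Theorem 3.1 uses $O(\log^2S)$ parameters when $d=O(\log S)$.

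For Problem III, view the embeddings of the visited nodes as the leaves of a binary trie. Let $\beta(u)$ count the branching points above the leaf $u$. Kraft's equality states that

$$\sum_{u\text{ visited}}2^{-\beta(u)}=1. \tag{2}$$

Each $\beta(u)$ is a sum of $d$ bits, and each bit can be found by one soft head followed by a threshold. Our first two layers compute these integers and mark the column to be copied. In the third layer, the marked column has unnormalized weight $1$. The unmarked columns belonging to $u$ share the weight $2^{-\beta(u)}$ and have value zero. By (2) the denominator is $2$, so the head returns exactly half of the marked vector.

**Theorem 3.3 (Exact execution for Problem III).** *There is an absolute constant $c_0$ with the following property. Let*

$$K=3,\quad J\ge d+5,\quad L_{\rm ffn}=6,\quad W_{\rm ffn}\gtrsim d+C,\quad \Lambda_V\gtrsim1,$$

$$\Lambda_B\gtrsim\max\{1,\Delta^{-1}\}\log((C+2)S),\qquad \Lambda_{\rm ffn},\,c_{\rm ffn}\ge(pM)^{c_0}.$$

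*Then $\mathcal F_{\rm III}(\mathbf\Lambda)$ contains an exact controller. Its weights depend only on $d,C,S,R,\Delta,Z,a_0,a_{\rm eos}$. In particular, $\mathcal E_{\rm app,III}=0$ for every front end and every instance distribution.*

For comparison, Theorem 3.3 of FS takes $K=2$ and $J=3$ and bounds the approximation error by

$$O\Big(Z^2L_{\max}\min\big\{1,\,((C+2)S)^2e^{-\Omega(\gamma\Lambda_B)}\big\}\Big),$$

where $L_{\max}$ is the maximal trajectory length and $\gamma$ is a score margin. That bound is positive at every finite temperature. Our additional heads are sparse: the whole controller has $O((d+C)^2)$ nonzero weights, the order of the parameter count of their class.

## 4. Estimation Analysis

FS bound the risk $\mathcal R_j$ of an ERM and then apply Markov's inequality to control rollout failure. That route cannot avoid a factor $S$. In Problem II, let the instance be a path on $S$ nodes with probability $1/(2N)$ and a single node otherwise. With probability at least $1/2$ the sample contains no path. The zero controller is then an ERM, and its risk is $3(S-1)/(2N)$.

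We instead bound the probability that a trajectory contains any large error. Let $D$ be the number of trainable parameters, and let $\Gamma:=\max\{p,M,J,W_{\rm ffn},\Lambda_V,\Lambda_B,\Lambda_{\rm ffn}\}$.

**Theorem 4.1 (Uniform error along a trajectory).** *Let $j\in\{{\rm II},{\rm III}\}$, $K\le3$, $L_{\rm ffn}\le6$, and $\eta,\delta\in(0,1)$. With probability at least $1-\delta$ over the sample, every $F\in\mathcal F_j(\mathbf\Lambda)$ satisfies*

$$\mathbb P_{\mathcal T}\big({\rm err}(F,\mathcal T)>\eta\big)\le\frac{36\,\widehat{\mathcal R}_{j,N}(F)}{\eta^2}+O\!\left(\frac{D\log(\Gamma/\eta)+\log(1/\delta)}{N}\right),$$

*with an absolute implied constant.*

Appendix C contains the proof. Under the budgets of Theorems 3.1 and 3.3, the first term vanishes for every ERM.

## 5. Autoregressive Execution

A rollout starts from $E_0$ and appends the controller's own prediction $L$ times. It *succeeds* if it produces $o_1,\dots,o_L$ in every coordinate, including the continuous ones.

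**Corollary 5.1 (Execution without rounding).** *The rollouts of the controllers in Theorems 3.1 and 3.3 succeed on every instance. No regularity of the front end is required.*

**Rounding learned controllers.** A learned controller need not be exact on a new instance, so we round its predictions. In Problem II we use the rule of FS: replace each active node block by the nearest embedding, and reset the other blocks.

In Problem III we round to the nearest member of a list read from the prefix. A selected record describes its node, and a candidate record describes its child. The list contains the fresh and return records of every node so described. It also contains the candidate record formed from the last column's proposal, if that proposal is valid. Forming the list involves no reward comparison and no test of which nodes are visited.

**Corollary 5.2 (Rollout of ERM).** *Take the budgets of Theorems 3.1 and 3.3 at their smallest orders, allowing any $J\le3$ in Problem II. Put $\ell_*:=\log(d+C+M+\Delta^{-1}+\log S)$. With probability at least $1-\delta$, the rounded rollout of every ERM fails on a new instance with probability at most*

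$$O\!\left(\frac{d^2\ell_*+\log(1/\delta)}{N}\right)\ \text{ in Problem II},\qquad O\!\left(\frac{d(d+C)^2\ell_*+\log(1/\delta)}{N}\right)\ \text{ in Problem III}.$$

Corollary 5.2 of FS gives $\widetilde O\big(SM^8(d^2+\log(1/\delta))/N\big)$ for Problem II and does not cover Problem III. For fixed $R,\Delta$ and $d=\Theta(\log S)$, the next result shows that our Problem II rate for arbitrary ERMs is sharp up to a factor $O(\log\log S)$.

**Theorem 5.3 (Lower bound for worst-case ERM).** *Let $R=\Delta=1$ and $S\ge2$, and let $d\ge8$ be a power of two. Take a budget as in Theorem 3.1 that also satisfies $\Lambda_B\gtrsim d$. For every $N$, there are a distribution and a rule for choosing an ERM whose rounded rollout has expected failure probability at least $\min\{1/2,\ d^2/(64N)\}$.*

These three statements are proved in Appendix D.

## 6. Conclusion

Softmax attention at finite temperature can execute search over continuous thoughts with no error, because the network can arrange for its own normalizing constant to be known. On explicit trees, two heads are necessary and sufficient at polylogarithmic size. For fixed branching and reward parameters, polylogarithmically many trajectories suffice for ERM to roll out correctly after rounding.

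We do not know whether a constant number of heads can solve Problem III exactly at these norms, or whether the construction has a causally masked counterpart. We also have no guarantee for learned controllers without rounding.

## References

Alcalde, A., Fantuzzi, G., and Zuazua, E. Exact sequence interpolation with transformers. arXiv:2502.02270, 2025.

Bartlett, P. L., Harvey, N., Liaw, C., and Mehrabian, A. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*, 20(63), 2019.

De Luca, A. B. and Fountoulakis, K. Simulation of graph algorithms with looped transformers. *ICML*, 2024.

Dutta, D., Chakrabarty, A., and Das, S. Chain-of-thought shows the path to a tree: Realizing branching complexity. arXiv:2608.11716, 2026.

Edelman, B. L., Goel, S., Kakade, S., and Zhang, C. Inductive biases and variable creation in self-attention mechanisms. *ICML*, 2022.

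Foster, D. J., Block, A., and Misra, D. Is behavior cloning all you need? Understanding horizon in imitation learning. arXiv:2407.15007, 2024.

Fukushima, H. and Suzuki, T. Internal tree search execution in Transformers. *1st FoGen Workshop, ICML*, 2026.

Gandhi, K., et al. Stream of search (SoS): Learning to search in language. *COLM*, 2024.

Hanneke, S., Mehalel, I., and Moran, S. Sample complexity of autoregressive reasoning: Chain-of-thought vs. end-to-end. arXiv:2604.12013, 2026.

Hao, S., et al. Training large language models to reason in a continuous latent space. arXiv:2412.06769, 2024.

Joshi, N., et al. A theory of learning with autoregressive chain of thought. *COLT*, 2025.

Kim, J., et al. Transformers in the dark: Navigating unknown search spaces via bandit feedback. arXiv:2603.24780, 2026.

Kozachinskiy, A. Lower bounds on transformers with infinite precision. arXiv:2412.20195, 2024.

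Kraft, L. G. *A device for quantizing, grouping, and coding amplitude-modulated pulses*. Master's thesis, MIT, 1949.

Li, Y., Svete, A., Sabharwal, A., and Merrill, W. Efficiently representing algorithms with chain-of-thought transformers. arXiv:2606.19697, 2026.

Li, Z. The optimal sample complexity of learning autoregressive chain-of-thought. arXiv:2607.07423, 2026.

Ma, X. and Sojoudi, S. Transformers provably learn graph search: Training dynamics and the exponential power of depth. arXiv:2611.13594, 2026.

Trauger, J. and Tewari, A. Sequence length independent norm-based generalization bounds for transformers. arXiv:2310.13088, 2023.

Yang, A., Strobl, L., Chiang, D., and Angluin, D. Simulating hard attention using soft attention. arXiv:2412.09925, 2024.

Yang, C., Srebro, N., and Li, Z. Tight sample complexity of transformers. arXiv:2606.09731, 2026.

Yang, T., Huang, Y., Liang, Y., and Chi, Y. Agentic transformers provably learn to search via reinforcement learning. arXiv:2606.00183, 2026.

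Yao, S., et al. Tree of thoughts: Deliberate problem solving with large language models. *NeurIPS*, 2023.

Zhou, K. and Lu, P. Internalizing chain-of-thought into looped transformers. arXiv:2610.25998, 2026.

## A. Building Blocks

Every token has a linear feature $\iota$ equal to $1$. In Problem II it is $\chi_{\rm mem}+\chi_{\rm st}$. We use $\iota$ in place of all biases. Consequently $\|\psi(x)\|_2$ is at most $\|x\|_2$ times the product of the operator norms in $\psi$. Score terms that depend only on the source are made bilinear by multiplying them by $\iota(x)$. Unused heads have zero value matrices.

**Lemma A.1 (Exact ReLU operations).** *One hidden layer computes each of the following exactly.*

1. *Copy and absolute value: $t$ and $|t|$.*
2. *Threshold: the bit that distinguishes $t\le a$ from $t\ge a+\gamma$, for $\gamma>0$.*
3. *Gate: $t\,\mathbf 1\{\omega\ge1\}$, provided $|t|\le T$ and $|\omega|\ge1$. Taking $\omega=2e-1$ multiplies $t$ by a bit $e$.*
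4. *Any Boolean function of $O(1)$ bits.*
5. *Table: any function $f$ on $\{0,\dots,n\}$.*

*A table uses $O(n)$ units, and the other operations use $O(1)$.*

*Proof.* The first three are
$$\sigma(t)\mp\sigma(-t),\qquad \frac{\sigma(t-a)-\sigma(t-a-\gamma)}{\gamma},\qquad \sigma(t+T\omega)-\sigma(T\omega).$$
A Boolean function is a sum of disjoint conjunctions, and the conjunction of literals $l_1,\dots,l_k$ is $\sigma(\sum_i l_i-k+1)$. A table is $\sum_if(i)[\sigma(t-i+1)-2\sigma(t-i)+\sigma(t-i-1)]$. □

The *ideal output* of a head is the mean of its values over the sources of maximal score.

**Lemma A.2 (Softmax concentration).** *Suppose there are at most $3S$ sources, each nonmaximal score is at least $\alpha$ below the maximum, and all value coordinates lie in $[-T,T]$. Then each output coordinate is within $2T\cdot3Se^{-\alpha}$ of the ideal one.*

*Proof.* The maximizers receive equal weights, and the other sources have total weight at most $3Se^{-\alpha}$. □

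Let $\mathcal U$ be a nonempty set of nodes. A coordinate $l\in[d]$ is *branching for* $u\in\mathcal U$ if, for some $w\in\mathcal U$, the first coordinate in which $a_w$ and $a_u$ differ is $l$. Let $\beta(u)$ be the number of such coordinates.

**Lemma A.3 (Kraft normalization).** *Partition the sources into groups indexed by $u\in\mathcal U$, of sizes $g(u)\ge1$. Let $y^\star$ be a source in a group $u^\star$ with $g(u^\star)\ge2$. Give $y^\star$ the score $0$, and give every other source in group $u$ the score*

$$-\beta(u)\ln2-\ln\big(g(u)-\mathbf 1\{u=u^\star\}\big).$$

*Then the softmax weight of $y^\star$ is exactly $1/2$.*

*Proof.* Generate a sign string from left to right. At each coordinate, choose uniformly among the signs that keep the string a prefix of some $a_w$ with $w\in\mathcal U$. On the way to $a_u$ there are two choices precisely at the coordinates branching for $u$. The process therefore ends at $a_u$ with probability $2^{-\beta(u)}$, which proves (2).

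The exponentiated scores in group $u$, excluding $y^\star$, sum to $2^{-\beta(u)}$. Hence the softmax denominator is $1+1$. □

## B. Approximation Analysis: Full Proofs

### B.1. Problem II: two heads

Put $\alpha:=\ln(12S)$, and let $\psi_0$ be the identity.

**Visited-state detection.** The first head has score $\alpha\big(4\langle U(y),V(x)\rangle-3\chi_{\rm st}(y)\big)$. It writes the value $\chi_{\rm st}(y)$ into a scratch scalar $t$.

Let the query be the memory column of $v$. Memory sources score $0$, state tokens at $v$ score $\alpha$, and all other state tokens score at most $-\alpha$. If $v$ is visited, then $t\ge1-Se^{-\alpha}\ge3/4$. Otherwise $t\le2Se^{-\alpha}\le1/4$. Since $t\ge0$ on every column, the quantity

$$\omega:=2-4t-3\chi_{\rm st}$$

is at least $1$ on memory columns of unvisited nodes and at most $-1$ on all other columns. Write $e:=\mathbf 1\{\omega\ge1\}$.

**Overwrite FFN.** Using copies and gates, $\psi_1$ outputs

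$$P,\qquad Y:=U+V,\qquad\kappa_1:=MeP,\qquad\kappa_2:=MU,\qquad\rho:=e\,(r+R+\Delta),\qquad\iota .$$

These occupy $4d+2$ coordinates. The rest are set to zero.

**Selection head.** The second head has score

$$\frac\alpha\Delta\Big(4\langle\kappa_1(y),Y(x)\rangle+4\langle\kappa_2(y),P(x)\rangle+\rho(y)\Big), \tag{3}$$

and adds the value $(P(y),Y(y))$ to the registers $(\kappa_1,\kappa_2)$.

**Lemma B.1 (One score for both moves).** *Let $w$ be the next node of the walk. At the last column, every maximizer of (3) has value $(a_{{\rm par}(w)},a_w)$. Every other source scores at least $\alpha$ less.*

*Proof.* Let $u$ be the current node. The bracket in (3) takes the following values.

- On the memory column of an unvisited child $v$ of $u$, it is $4M+r(v)+R+\Delta\ge4M+\Delta$.
- On a state token at ${\rm par}(u)$, it is $4M$.
- On every other column, it is at most $2M+2R+\Delta\le4M-\Delta$.

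Values of the first kind are $\Delta$-separated, so the best unvisited child wins if there is one. If there is none, then $u$ is not the root, because the walk has not stopped. A state token at its parent is then present, and all such tokens have the same value. □

*Proof of Theorem 3.1.* Before the second head acts, the last column has $\kappa_1=0$ and $\kappa_2=MY$. By Lemmas B.1 and A.2, afterwards $(\kappa_1,\kappa_2-MY)$ is within $1/(2\sqrt d)$ of $(a_{{\rm par}(w)},a_w)$ in every coordinate. The FFN $\psi_2$ applies

$$s\mapsto\sigma(2s+d^{-1/2})-\sigma(2s-d^{-1/2})-d^{-1/2}$$

to these coordinates. This recovers both embeddings exactly, and $\psi_2$ places them in a state token.

The value matrices have norm $1$. The score matrices have norms at most $5\alpha$ and $4\alpha/\Delta$. Each FFN has $O(d)$ hidden units, which fall into $O(1)$ groups: copies, the vector gate with $T=d^{-1/2}$, the scalar gate with $T=2M$, and the rounding units. In each group, one of the input and output matrices has norm $O(1)$ and the other has norm $O(M)$. By positive homogeneity of $\sigma$, we can rescale each group so that both norms are $O(\sqrt M)$. This gives the required bounds on $\Lambda_{\rm ffn}$ and $c_{\rm ffn}$. □

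### B.2. Problem II: the one-layer lower bound

We use the following form of Warren's bound (Bartlett et al., 2019, Lemma 17). If $f_1,\dots,f_m$ are polynomials of degree at most $J$ in $q\le m$ variables, then the vector $(\mathbf 1\{f_i>0\})_{i\le m}$ takes at most $2(2emJ/q)^q$ values.

*Proof of Theorem 3.2.* Put $q:=J(p'+1)$ and $W:=W_{\rm ffn}$. We may assume $q\le n$.

Call the leaves $v_1,\dots,v_{2n}$, and fix $\Delta$-separated rewards $r_1>\dots>r_{2n}$ in $[-R,R]$. For $\xi\in\{0,1\}^n$, give $(v_{2i-1},v_{2i})$ the rewards $(r_{2i-1},r_{2i})$ if $\xi_i=1$, and swap them otherwise.

After $4(i-1)$ steps, the state tokens consist of $2i-1$ copies of the root token and one token for each of $v_1,\dots,v_{2i-2}$. This multiset does not depend on $\xi$. The last column is the root token, and the next node is $v_{2i-1}$ if $\xi_i=1$ and $v_{2i}$ otherwise.

Split the softmax numerator and denominator of each head into a memory part and a state part. The input of the final FFN is

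$$x_i(\theta)=x_0+\sum_{h=1}^J\frac{A_h+A_{h,i}}{Z_h+Z_{h,i}} .$$

The memory parts $\theta=(A_h,Z_h)_{h\le J}\in\mathbb R^q$ depend on $\xi$ but not on $i$, because the query is always the same. The residual $x_0$ and the state parts $A_{h,i},Z_{h,i}$ do not depend on $\xi$. The product $\prod_h(Z_h+Z_{h,i})$ is positive. Multiplying by it shows that any affine function of $x_i(\theta)$ has the sign of a polynomial in $\theta$ of degree at most $J$.

Partition $\{0,1\}^n$ by the activation patterns of the FFN on all $n$ inputs, one hidden layer at a time. Within a cell, the preactivations of the next layer are at most $nW$ fixed affine functions of the inputs $x_i(\theta)$. The cell therefore splits into at most

$$2(2enWJ/q)^q\le(6nW)^q$$

cells. After the last hidden layer, split once more by the signs of $\langle\widehat U_i,a_{v_{2i-1}}-a_{v_{2i}}\rangle$, where $\widehat U_i$ is the predicted $U$-block. The same bound applies. By hypothesis these signs determine $\xi$, so $2^n\le(6nW)^{qL_{\rm ffn}}$. □

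### B.3. Problem III: exact DFS over an implicit tree

Fix a teacher prefix. The *owner* of a column is the node in its $U$-block. The owners are exactly the visited nodes, and we define $\beta$ with respect to this set. Let $u_c$ be the owner of the last column. A node is *open* if it is a proper ancestor of $u_c$. The dummy symbol is never counted as open.

For a node $u$, define:

- $g(u)$, the number of columns owned by $u$, which is at most $\bar g:=2C+1$;
- $n_+(u)$, the number of fresh records of children of $u$;
- $n_-(u)$, the number of return records of $u$;
- ${\rm last}(u)$, the visited child of $u$ of smallest reward, if there is one;
- ${\rm best}(u)$, the unvisited child of largest reward among those whose candidate record is present, if there is one.

Columns do not know their positions. The next lemma lets them identify the current node from the unordered prefix.

**Lemma B.2 (Local description of the search state).**

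1. *$n_+(u)-n_-(u)$ equals $1$ if $u$ is open and $0$ otherwise.*
2. *A visited node $u$ equals $u_c$ if and only if it is not open and one of the following holds: $u$ is the root, or ${\rm par}(u)$ is open and $u={\rm last}({\rm par}(u))$.*
3. *A visited node $u$ equals ${\rm par}(u_c)$ if and only if $u$ is open and ${\rm last}(u)$ is not.*

*Proof.* A forward move from $u$ opens $u$ and increments $n_+(u)$. A return to $u$ closes $u$ and increments $n_-(u)$. Nothing else changes these quantities, which proves (1).

Children are entered in decreasing order of reward. Hence, if $u$ is open, ${\rm last}(u)$ is its most recently entered child, and that child lies on the path from the root to $u_c$. The only node on this path that is not open is $u_c$. This proves (2) and (3). □

**Registers and constants.** The visible blocks and the proposal are carried unchanged up to the final FFN. The remaining $5d+4$ coordinates provide four vector registers in $\mathbb R^d$ and at least seven scalar registers. Each FFN sets to zero every register to which we assign nothing. The bits

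$$\mathsf{fr}:=\phi_1-b,\qquad\mathsf{cand}:=\iota-\phi_1$$

indicate fresh and candidate records, and they are linear in the token. Put

$$\tau:=\frac1{8\bar g^2},\qquad\alpha:=\ln(3S/\tau)=O\big(\log((C+2)S)\big).$$

**Lookup heads.** The fresh record of the root, which is always present, is called the *anchor*. Let $\mathsf{anc}$ be its indicator. A *lookup* is specified by a key $k(y)$ and a query $q(x)$, each an embedding or zero, a priority $\rho\in\{0,r,-r\}$, and a value. The key and value must vanish on the anchor. The score is

$$\frac\alpha\Delta\Big(4\langle Mk(y),q(x)\rangle+3M\,\mathsf{anc}(y)+\rho(y)\Big).$$

We store $Mk$ and $M\mathsf{anc}$ in registers, so the score matrix has norm $O(\alpha/\Delta)$. A source *matches* if $k(y)=q(x)\ne0$.

**Lemma B.3 (Lookup).** *Suppose that the priorities of any two matching sources are equal or differ by at least $\Delta$. Then the ideal output is the mean value over the matching sources of highest priority, or zero if no source matches. If the value coordinates lie in $[-T,T]$, the error in each coordinate is at most $2T\tau$.*

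*Proof.* The bracket is $4M+\rho\ge3M+\Delta$ on matches and $3M$ on the anchor. Elsewhere it is at most $2M+R\le3M-\Delta$. Apply Lemma A.2. □

**Preprocessing FFN.** The quantity $\langle P,a_0\rangle+\mathsf{fr}$ equals $2$ on the anchor and is at most $3/2$ elsewhere, so a threshold gives $\mathsf{anc}$. With a second hidden layer, $\psi_0$ stores the scalar $M\mathsf{anc}$ and the three vectors $Mk_1$, $Mk_2$, $s$, where

$$k_1:=(1-\mathsf{anc})U,\qquad k_2:=(\mathsf{fr}-\mathsf{anc})P+bU,\qquad s:=\sqrt d\,U\in\{\pm1\}^d .$$

**Lemma B.4 (First layer).** *One attention layer with $d+5$ heads, followed by two hidden layers, computes the following exactly at every column, where $u$ denotes its owner:*

- *the bit $\mathsf{vis}$, indicating a candidate record whose child is visited;*
- *the bits $\mathsf o_P,\mathsf o_U,\mathsf o_V$, indicating that the respective block holds an open node;*
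- *the integers $g(u)$ and $\beta(u)$.*

*The bits are available after the first hidden layer.*

*Proof.* All values below lie in $[-1,1]$, and all score margins are at least $\alpha$. Every output is therefore within $2\tau=1/(4\bar g^2)$ of its ideal value.

*Visited bit.* Use a lookup with key $k_1$, query $V$, priority $0$, and value $1-\mathsf{anc}$. A candidate child is never the root, so it has a match exactly when it is visited. A selected record has query zero. The ideal output is $\mathsf{vis}$.

*Open bits.* Use three lookups with key $k_2$, priority $0$, value $\mathsf{fr}-\mathsf{anc}-b$, and queries $P$, $U$, $V$. The queries $a_0$ and $0$ have no match. For a node $w$, the query $a_w$ matches $n_+(w)$ sources of value $1$ and $n_-(w)$ sources of value $-1$. By Lemma B.2(1), the ideal output is $0$ if $w$ is not open, and $1/(n_+(w)+n_-(w))\ge1/\bar g$ if it is. A threshold separates the two cases.

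*Group size.* Use the score $2\alpha\langle U(y),U(x)\rangle$ and the value $\mathsf{fr}$. The maximizers are the columns owned by $u$, and exactly one of them is fresh. The ideal output is $1/g(u)$. The numbers $1,1/2,\dots,1/\bar g$ are $\bar g^{-2}$-separated. Thresholds with gap $1/(2\bar g^2)$ thus give the bits $\mathbf 1\{g(u)\ge n\}$ for $1\le n\le\bar g$, and their sum is $g(u)$.

*Branching coordinates.* For each $l\in[d]$, use a head with value $s_l(y)$ and score

$$\alpha\Big(2\sum_{i<l}s_i(y)s_i(x)-s_l(y)s_l(x)\Big).$$

If $s(y)$ first differs from $s(x)$ at coordinate $l$, the bracket is $2(l-1)+1$. If the two agree through coordinate $l$, as they do for $y=x$, it is $2(l-1)-1$. If they differ before $l$, it is at most $2(l-1)-3$. The ideal output $\hat s_l$ is therefore $-s_l(x)$ if $l$ is branching for $u$, and $s_l(x)$ otherwise. A threshold recovers $\hat s_l$, and the second hidden layer computes $\beta(u)=\frac12\sum_l|\hat s_l-s_l(x)|$.

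The last $d$ heads write into the fourth vector register. The other five write into five free scalar registers. □

The FFN $\psi_1$ performs these computations. It keeps the six scalars $M\mathsf{anc},\mathsf o_P,\mathsf o_U,\mathsf o_V,g,\beta$ and stores the vectors $Mk_3$ and $Mk_4$, where

$$k_3:=\mathsf{vis}\cdot U,\qquad k_4:=(\mathsf{cand}-\mathsf{vis})\,U .$$

Two vector registers and one scalar register remain free.

**Lemma B.5 (Second layer).** *One attention layer with three heads, followed by three hidden layers, computes the following bits exactly at every column:*

- *$\mathsf c_f$, indicating that the owner is $u_c$;*
- *$\mathsf c_b$, indicating that the owner is ${\rm par}(u_c)$;*
- *$\mathsf m_f$, indicating the candidate record of ${\rm best}(u_c)$;*
- *$\mathsf m_b$, indicating the fresh record of ${\rm par}(u_c)$.*

*If the node in question does not exist, the bit vanishes on all columns.*

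*Proof.* Write the following lookups into the free registers. In each, the matching sources are candidate records of siblings, so Lemma B.3 applies. The table gives the ideal output at a column owned by $u$. That output is zero when the node named does not exist.

| Output | Key | Query | Priority | Value | Ideal output |
|---|---|---|---|---|---|
| $A_1$ | $k_3$ | $P$ | $-r$ | $V$ | $a_{{\rm last}({\rm par}(u))}$ |
| $A_2$ | $k_4$ | $U$ | $r$ | $V$ | $a_{{\rm best}(u)}$ |
| $A_3$ | $k_3$ | $U$ | $-r$ | $\mathsf o_V$ | $\mathbf 1\{{\rm last}(u)\text{ is open}\}$ |

By (1), the quantity $d^{-1/2}\|A_1-U\|_1$ is at most $2\tau$ if the ideal $A_1$ equals $U$, and at least $1/2-2\tau$ otherwise. The same holds for $A_2$ and $V$. Absolute values followed by thresholds give the two equality bits $\mathsf e_1$ and $\mathsf e_2$. Thresholds also give the ideal value $\mathsf e_3$ of $A_3$ and the bit $\mathsf{root}:=\mathbf 1\{P=a_0\}$.

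By Lemma B.2, the required bits are

$$\mathsf c_f=\neg\mathsf o_U\wedge\big(\mathsf{root}\vee(\mathsf o_P\wedge\mathsf e_1)\big),\qquad\mathsf c_b=\mathsf o_U\wedge\neg\mathsf e_3,$$

$$\mathsf m_f=\mathsf c_f\wedge\mathsf{cand}\wedge\mathsf e_2,\qquad\mathsf m_b=\mathsf c_b\wedge\mathsf{fr}.$$

Each is a Boolean function of $O(1)$ bits available after the second hidden layer. □

The FFN $\psi_2$ performs these computations and uses two more hidden layers. For $\bullet\in\{f,b\}$ it forms the score

$$\lambda_\bullet:=-(1-\mathsf m_\bullet)\Big(\beta\ln2+\ln\max\{1,\,g-\mathsf c_\bullet\}\Big).$$

This takes a table on $\{0,\dots,\bar g\}$ followed by a gate with $T=d+\bar g$. It keeps the scalars $\lambda_f,\lambda_b,\mathsf m_f$ and fills the four vector registers with

$$H_f:=\mathsf m_f\cdot(z,V),\qquad H_b:=\mathsf m_b\cdot(z,P).$$

These gates use $T=M$ and are exact for every real thought with $\|z\|_2\le Z$.

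**Transport layer.** The third attention layer has two heads.

- The forward head has score $\lambda_f(y)$. It adds the value $2H_f(y)$ to the register $H_b$, and the value $2\mathsf m_f(y)$ to a free scalar $\mathsf{fwd}$.
- The backward head has score $\lambda_b(y)$. It adds the value $2H_b(y)$ to the register $H_f$.

Each head writes into the other's register, so that the residual connection does not affect the output that is used.

**Lemma B.6 (Exact transport).** *After the transport layer, the last column has the following contents.*

1. *If $v={\rm best}(u_c)$ exists, then $\mathsf{fwd}=1$ and $H_b=(z_v,a_v)$.*
2. *Otherwise $\mathsf{fwd}=0$. If in addition $u_c$ is not the root and $\pi={\rm par}(u_c)$, then $H_f=(z_\pi,a_{{\rm par}(\pi)})$.*

*Proof.* Group the columns by owner.

In the first case, exactly one column has $\mathsf m_f=1$. Its group also contains the fresh record of $u_c$, and so has size at least two. The scores $\lambda_f$ are those of Lemma A.3, and the marked column receives weight $1/2$. All other values of the head are zero, so it outputs exactly $(z_v,a_v)$ and $1$. The last column is owned by $u_c$, so its register $H_b$ was previously zero.

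In the second case, $\mathsf m_f$ vanishes everywhere. Hence $\mathsf{fwd}=0$, and $H_f$ was previously zero. If $u_c$ is not the root, exactly one column has $\mathsf m_b=1$. Its group also contains the candidate record of $u_c$. By Lemma A.3 it receives weight $1/2$ in the backward head, which gives the claim. □

*Proof of Theorem 3.3.* The teacher's next token is a candidate record exactly when the last column has $b=0$ and $G_v\ne a_{\rm eos}$. A threshold on $\langle G_v,a_{\rm eos}\rangle$ decides the second condition. Call their conjunction $\mathsf{gen}$.

Let $\phi^+$ be the image of $\phi$ under the linear shift $e_j\mapsto e_{j+1}$, $e_{C+1}\mapsto0$. Write $H_\bullet=(H_\bullet^1,H_\bullet^2)$. The final FFN $\psi_3$ outputs

$$\begin{cases}
(G_z,z_{\rm src},P,U,G_v,G_r,\phi^+,0,1;0)&\text{if }\mathsf{gen}=1,\\
(H_b^1,H_b^1,U,H_b^2,0,0,e_1,0,1;0)&\text{if }\mathsf{gen}=0,\ \mathsf{fwd}=1,\\
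(H_f^1,H_f^1,H_f^2,P,0,0,e_1,1,1;0)&\text{if }\mathsf{gen}=0,\ \mathsf{fwd}=0.
\end{cases}$$

Each line is linear in the last column and has coordinates bounded by $2M$. A threshold layer, a Boolean layer, and a layer of gates therefore compute this map exactly.

The first line is the next candidate record. If $\mathsf{gen}=0$, all candidate records of $u_c$ are already present. By Lemma B.6, the second line is then the fresh record of the best unvisited child. In the third case $u_c$ is not the root, because the search has not stopped, and the line is the return record of its parent. The controller is thus exact.

It remains to check the budget. The three layers have $d+5$, $3$, and $2$ active heads. The value matrices have norm $O(1)$. The lookup scores have norm $O(\alpha/\Delta)$, the group-size and branching scores have norm at most $2\alpha$, and the transport scores have norm $1$.

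Each FFN has at most five hidden layers, and copy layers bring the number to exactly five. Each hidden layer has $O(d+C)$ units. Every coefficient is bounded by a fixed polynomial in $d$, $\bar g$, and $M$. The operator norms and their products are therefore at most $(pM)^{c_0}$ for an absolute constant $c_0$.

Finally, the weights involve neither the front end nor any embedding other than $a_0$ and $a_{\rm eos}$. □

## C. Estimation Details

**Lemma C.1 (A cover independent of the prefix length).** *Under the assumptions of Theorem 4.1, there is a set $\mathcal N\subseteq\mathcal F_j(\mathbf\Lambda)$ with $\log|\mathcal N|=O(D\log(\Gamma/\eta))$ and the following property. For every $F\in\mathcal F_j(\mathbf\Lambda)$, some $F'\in\mathcal N$ predicts within $\eta/3$ of $F$ on every teacher prefix.*

*Proof.* Measure token matrices by their largest column norm. Inputs, including the proposal, have norm at most $3M\le3\Gamma$. Take two controllers whose parameters differ entrywise by at most $\zeta$. Their matrices differ by at most $\Gamma\zeta$ in operator norm, and their biases by at most $\Gamma\zeta$ in Euclidean norm.

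Suppose that the two inputs to a sublayer have norm at most $\varrho\ge1$ and differ by at most $\epsilon$. Both outputs then have norm at most $2\Gamma^2\varrho$. For an affine map, with or without a ReLU, they differ by at most $\Gamma\epsilon+2\Gamma\varrho\zeta$.

In an attention layer, the scores differ by at most $2\Gamma\varrho\epsilon+\Gamma\varrho^2\zeta$. Softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$ in every dimension: at a point with weights $w$, its derivative in direction $v$ has entries $w_i(v_i-\langle w,v\rangle)$. The outputs therefore differ by at most

$$\epsilon+\Gamma\Big(\Gamma\epsilon+\Gamma\varrho\zeta+2\Gamma\varrho\,(2\Gamma\varrho\epsilon+\Gamma\varrho^2\zeta)\Big).$$

There are at most $27$ sublayers, so the predictions differ by at most $\Gamma^c\zeta$ for an absolute constant $c$. All parameters lie in $[-\Gamma,\Gamma]$. Divide $[-\Gamma,\Gamma]^D$ into cubes of side $\eta\Gamma^{-c}/3$, and choose one controller from each cube that meets the class. □

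*Proof of Theorem 4.1.* For $F'\in\mathcal N$, let $\mu(F')$ be the probability that ${\rm err}(F',\mathcal T)>2\eta/3$, and let $\widehat\mu(F')$ be the empirical frequency of this event. The multiplicative Chernoff bound gives $\mathbb P(\widehat\mu\le\mu/2)\le e^{-N\mu/8}$. By a union bound, with probability at least $1-\delta$,

$$\mu(F')\le2\widehat\mu(F')+\frac{8\ln(|\mathcal N|/\delta)}N\qquad\text{for all }F'\in\mathcal N .$$

Given $F$, choose $F'$ by Lemma C.1. Then $\mathbb P({\rm err}(F,\mathcal T)>\eta)\le\mu(F')$. Every training instance counted by $\widehat\mu(F')$ has ${\rm err}(F,\mathcal T)>\eta/3$, and hence $\ell(F,\mathcal T)>\eta^2/18$. Thus $\widehat\mu(F')\le18\widehat{\mathcal R}_{j,N}(F)/\eta^2$, and the theorem follows. □

## D. Autoregressive Execution: Proofs

*Proof of Corollary 5.1.* If the rollout has produced $E_k$, an exact controller appends $o_{k+1}$ and so produces $E_{k+1}$. The claim follows by induction. □

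*Proof of Corollary 5.2.* On a teacher prefix, both rounding rules send every point within $1/3$ of the target to the target. In Problem II this follows from (1). In Problem III the target belongs to the list. Two distinct members of the list differ in the node $U$, the bit $b$, or the phase $\phi$, so they are at distance at least $1$. By induction on $k$, the rounded rollout succeeds whenever ${\rm err}(F,\mathcal T)\le1/3$.

Both classes contain an exact controller, so every ERM has empirical risk zero. Apply Theorem 4.1 with $\eta=1/3$. Here $\log\Gamma=O(\ell_*)$, and $D$ is $O(d^2)$ in Problem II and $O(d(d+C)^2)$ in Problem III. □

*Proof of Theorem 5.3.* Use the normalized rows of a $d\times d$ Hadamard matrix as embeddings, and put $n:=d/4$. Assign distinct rows to $0$, $\mathrm{eos}$, $u_0,\dots,u_n$, and $v_0,\dots,v_n$. This is possible because $2n+4\le d$. Let $\mathcal T_{ij}$ have root $u_i$, a single child $v_j$, and zero rewards.

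Take the controller of Appendix B.1 built for two-node trees, so that $\alpha=\ln24$ and $M=3$. For $\xi\in\{0,1\}^{[n]\times[n]}$, let $F_\xi$ be obtained by adding to (3) the term

$$-15\alpha\,\langle Y(y),\Xi\,Y(x)\rangle,\qquad\Xi:=\sum_{i,j=1}^n\xi_{ij}\,a_{v_j}a_{u_i}^\top .$$

Since $\|\Xi\|_{\rm op}\le n$, the controller $F_\xi$ lies in the class. By orthogonality, the new term vanishes on $\mathcal T_{00}$ and on every $\mathcal T_{ij}$ with $\xi_{ij}=0$. On those instances $F_\xi$ has zero loss.

Suppose $\xi_{ij}=1$, and consider the first step on $\mathcal T_{ij}$. The memory column of $v_j$ scores $14\alpha-15\alpha=-\alpha$. The other two columns score $0$, and both have value $(a_0,a_{u_i})$. By Lemma A.2 and the rounding in $\psi_2$, the controller outputs the root token, so the rollout fails.

Let $\vartheta:=\min\{1,n^2/(2N)\}$. Give probability $\vartheta/n^2$ to each $\mathcal T_{ij}$ with $i,j\in[n]$, and the remaining probability to $\mathcal T_{00}$. Given a sample, set $\xi_{ij}=1$ exactly when $\mathcal T_{ij}$ is absent from it. Then $F_\xi$ is an ERM. Each $\mathcal T_{ij}$ is absent with probability at least $1-N\vartheta/n^2\ge1/2$. The expected failure probability is therefore at least $\vartheta/2=\min\{1/2,\,d^2/(64N)\}$. □
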